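# Inferential vacuity under random assessments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random assessments propositional probabilistic logic needs in order to produce precise inferences. Take $n$ propositions and $n^\theta$ random clauses of fixed length $k\ge 3$. Assess each clause with its probability under a hidden distribution in which every proposition is subject to independent noise at a fixed rate. Consider a fixed query whose degree as a multilinear polynomial is $j$, with $1\le j\le k$. With high probability, the width of its probability interval stays bounded away from zero below a critical value of $\theta$, and tends to zero above it. That value is $j+1$ if $3j\le 2k-2$, it is $j+2/3$ if $3j=2k-1$, and it is $j$ if $3j\ge 2k$. The width becomes exactly zero beyond a second critical value, $k-1+2^{j-k}$. Both upper bounds hold for arbitrary hidden distributions. By comparison, if the hidden distribution is positive and factorizes over a known graph whose components have at most $b\le k$ nodes, then any $\theta>b$ identifies it.

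*Keywords:* Probabilistic logic; Inferential vacuity; Phase transitions; Sets of probability distributions

## 1. Introduction

This paper is about the precision of inferences in probabilistic logic. Since the work of Boole [4], Hailperin [11] and Nilsson [14], an inference has been an interval: the range of probabilities that a formula can have, given assessments on other formulas. The interval can be too wide to be useful.

Cozman, de Campos and Ferreira da Rocha [6] call this difficulty *inferential vacuity*, and give it as a reason to add independence relations to the language. Separately, they look for phase transitions in the running time of a solver on random problems. Some of their problems are made satisfiable by generating the assessments from a distribution. We join the two themes and ask: *how large must such a random problem be for its inferences to become precise?*

We find two phase transitions. At the first, the interval of a query shrinks toward a point. At the second, it becomes a point. The location of the first depends on how the degree of the query compares with two thirds of the clause length.

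Section 2 describes the random problems and related work. Section 3 locates the transitions, and Section 4 shows how much can be saved by independence relations. All proofs are in Appendix A.

## 2. Random assessments, sources, and queries

Truth assignments are vectors $x\in\{-1,1\}^n$, and we identify a formula with its indicator function. For a set $U$ of variables, put $\chi_U(x)=\prod_{v\in U}x_v$. An *$l$-cell* is a conjunction of $l$ literals on distinct variables, and these variables form its *scope*. Assessing a clause of length $k$ is the same as assessing its negation, which is a $k$-cell.

### 2.1. The model

**Definition 1.** Fix $k\ge3$ and $\theta>0$. For each $n$, let $\mu$ be a distribution over truth assignments, called the *source*. Draw $m=\lfloor n^\theta\rfloor$ $k$-cells, uniformly and independently. Let $\mathcal K$ be the set of distributions $P$ with $P(c)=\mu(c)$ for every sampled cell $c$. The *width* of a formula $\phi$ is
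$$W(\phi)=\max_{P\in\mathcal K}P(\phi)-\min_{P\in\mathcal K}P(\phi).$$

The source is chosen before the cells are drawn, and the query $\phi$ stays fixed as $n$ grows. We write *whp* for "with probability tending to one as $n\to\infty$". Constants may depend on the fixed parameters and on the query, but not on $n$ or on the particular source.

Lower bounds on width need some condition on the source. For instance, a point mass is identified as soon as each variable occurs in a sampled cell of probability one. A small amount of noise is enough to exclude such cases.

**Definition 2.** Fix $0<\lambda\le1$. A source is *$\lambda$-smooth* if it can be generated as follows. Draw a truth assignment from an arbitrary distribution. Put each variable in a set $R$ independently with probability $\lambda$. Then replace the values of the variables in $R$ by independent fair coins.

Smooth sources are positive. They include the uniform distribution and all product distributions with marginals in $[\lambda/2,1-\lambda/2]$.

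**Definition 3.** Write $\phi=\sum_U\hat\phi(U)\chi_U$. The *degree* of $\phi$ is the largest $|U|$ with $\hat\phi(U)\neq0$.

A conjunction or disjunction of literals on $j$ distinct variables has degree $j$. The formula $(X\wedge Y)\vee(\neg X\wedge Z)$ has degree two.

**Example 4.** Let $k=3$. Assessments on
$$X\wedge Y\wedge Z,\quad X\wedge Y\wedge\neg Z,\quad X\wedge\neg Y\wedge Z',\quad X\wedge\neg Y\wedge\neg Z'$$
determine $P(X)$ by addition. For fixed $X$, the expected number of such quadruples in the sample is of order $n^3(m/n^3)^4$, which diverges when $\theta>9/4$. We will see that for smooth sources no argument determines $P(X)$ exactly at a smaller exponent. However, $W(X)$ already tends to zero when $\theta>2$.

### 2.2. Comments on related work

Finger and De Bona [10] and Cozman and di Ianni [7] report experiments on phase transitions in probabilistic satisfiability. They study consistency and running time, whereas our problems are always consistent. Linial and Nisan [13] bound the probability of a large union when *all* small intersections are assessed. Here the query is small and most assessments are missing. Work on planted satisfiability [9] and tensor completion [3] recovers an object that is known to be a single assignment or to have low complexity, whereas every distribution that meets the assessments belongs to $\mathcal K$. We know of no earlier threshold theorem for the width of inferences.

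We borrow several techniques. Pairing clauses through the Cauchy–Schwarz inequality is familiar from the refutation of random formulas [1,3]. Correcting moments by mixing in parity-biased distributions follows Alon, Goldreich and Mansour [2], and we use classical Riesz products to make many corrections at once. Our count of sparse configurations is a form of the rigid-extension argument of Shelah and Spencer [16].

## 3. The two transitions

For $1\le j\le k$, define
$$
\tau(j)=\begin{cases} j+1 & \text{if } 3j\le 2k-2,\\ j+2/3 & \text{if } 3j=2k-1,\\ j & \text{if } 3j\ge 2k,\end{cases}
\qquad\qquad \sigma(j)=k-1+2^{j-k}.
$$
Then $\tau(j)<\sigma(j)$ for $j<k$, and $\tau(k)=\sigma(k)=k$.

The *error* $e_P(U)$ of $P$ on a set $U$ of variables is the maximum of $|P(h)-\mu(h)|$ over cells $h$ with scope $U$. The first lemma says that a distribution in $\mathcal K$ cannot have large errors on many sets at once.

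**Lemma 5.** *Let $1\le l<k$ and $0<\gamma<\theta-l$. For any source, whp the following holds. For every $P\in\mathcal K$ and any distinct sets $U_1,\dots,U_F$ of $l$ variables each,*
$$\sum_{i=1}^F e_P(U_i)^2=O\!\left(\frac{n+F\log n}{n^\gamma}\right).$$

Taking $F=1$ shows that $\theta>j+1$ always suffices for precision. To do better, consider the cells whose scopes contain a given set of $j$ variables. Each has $r=k-j$ further variables. An error on the given set forces wrong correlations between pairs of these remainders, and hence errors on sets of $2r$ variables.

If $2r<j$, such errors are already excluded. If $2r=j$, they multiply until they contradict Lemma 5. If $2r=j+1$, the assessments detect their average once $\theta>j+2/3$.

**Lemma 6.** *Let $1\le j\le k$ and $\theta>\tau(j)$. There is $\eta>0$ such that, for any source, whp $e_P(U)\le n^{-\eta}$ for all $P\in\mathcal K$ and all $U$ with $|U|\le j$.*

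For the converse, we move the probability of the query and then repair the assessments that this move violates. The repair can violate other assessments, but below $\tau(j)$ a second repair finishes the job.

**Lemma 7.** *Let $\phi$ have degree $j$, where $1\le j\le k$, and let $\theta<\tau(j)$. For each $\lambda\in(0,1]$ there is $\delta>0$ such that, for any $\lambda$-smooth source, whp $W(\phi)\ge\delta$.*

For exact inference, decision trees like the one in Example 4 give the best possible exponent.

**Lemma 8.** *Let $\phi$ have degree $j$, where $1\le j\le k$. If $\theta>\sigma(j)$, then for any source, whp all members of $\mathcal K$ agree on every $j$-cell. If $\theta<\sigma(j)$, then for any positive source, whp $W(\phi)>0$.*

Together these lemmas give the main result.

**Theorem 9.** *Fix $k\ge3$, $\lambda\in(0,1]$, and a formula $\phi$ of degree $j$, where $1\le j\le k$. For $\lambda$-smooth sources, the following hold whp.*

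1. *If $\theta<\tau(j)$, then $W(\phi)\ge\delta$ for a constant $\delta>0$.*
2. *If $\tau(j)<\theta<\sigma(j)$, then $0<W(\phi)\le n^{-\eta}$ for a constant $\eta>0$.*
3. *If $\theta>\sigma(j)$, then $W(\phi)=0$.*

*The upper bounds in 2 and 3 hold for arbitrary sources.*

The pairs $(\tau,\sigma)$ for short clauses are as follows.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|---|
| $k=3$ | (2, 9/4) | (2, 5/2) | (3, 3) | | |
| $k=4$ | (2, 25/8) | (3, 13/4) | (3, 7/2) | (4, 4) | |
| $k=5$ | (2, 65/16) | (3, 33/8) | (11/3, 17/4) | (4, 9/2) | (5, 5) |

**Example 10.** Vacuity is illustrated in [6] by two events of probability $1/2$, whose conjunction can have any probability in $[0,1/2]$. Take the uniform source, $k=3$, and the query $X\wedge Y$. For $\theta<2$, whp no cell mentions both variables. Then the uniform distributions on $X\leftrightarrow Y$ and on $X\leftrightarrow\neg Y$ both belong to $\mathcal K$, so the inference still contains $[0,1/2]$. For $2<\theta<5/2$ it is whp a nondegenerate interval shrinking to $1/4$. For $\theta>5/2$ it is whp the point $1/4$.

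The theorem separates estimation from deduction. When $j<k$ and $\theta>j$, a scaled average of the assessments that extend a $j$-cell estimates its probability under the source with vanishing error (see Expression (A.2)). So for a smooth source and $j<\theta<\tau(j)$, the assessments reveal the answer statistically, but they do not entail it even approximately.

## 4. Adding independence: PPL networks

A PPL network [6] combines assessments with a directed acyclic graph over the variables, and admits only distributions that factorize according to the graph. Independence has a computational price: satisfiability in a logic with independence relations is complete for the existential theory of the reals [12]. For one simple class of graphs we can say what is gained in return.

**Theorem 11.** *Let $\mathcal G$ be a directed acyclic graph whose connected components have at most $b\le k$ nodes. Suppose the source is positive and factorizes according to $\mathcal G$. If $\theta>b$, then whp the source is the only distribution satisfying the PPL network formed by $\mathcal G$ and the sampled assessments.*

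For instance, take the uniform source and $k=3$. With the edgeless graph, $n^{1+\varepsilon}$ assessments make every inference exact. Without a graph, $n^{2-\varepsilon}$ assessments leave even a single proposition imprecise, and $n^{3-\varepsilon}$ leave a fixed clause of length three imprecise.

## 5. Conclusion

For smooth sources, we have found the exponents at which random assessments make a fixed query precise and at which they make it exact. The exponents depend only on the clause length and the degree of the query, and no source has larger ones.

Several questions remain. We have not described the width at the critical exponents. The constant $\delta$ in Theorem 9 is not optimized and may be small, so the limiting width below $\tau(j)$ is open. It would also be useful to know the exponents for PPL networks with connected graphs.

## Appendix A. Proofs

The letters $C$ and $\kappa$ denote positive constants. The inequalities of Chernoff, Hoeffding and Bernstein are used in their standard forms [5].

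A function is *assessed* if it is a linear combination of $1$ and the sampled cells. It then has the same expectation under all members of $\mathcal K$. Any $t$ given distinct $k$-cells are all sampled with probability at most $(Cn^{\theta-k})^t$. When convenient, we order the literals of each draw uniformly at random.

**Proof of Lemma 5.** Use only the first $\lfloor m/2\rfloor$ draws. Split each into a *head*, the $l$-cell formed by its first $l$ literals, and a *tail*, formed by the others. Put $d=\lfloor n^\gamma\rfloor$. There are at most $(2n)^l$ possible heads, all equally likely. By Chernoff's bound, whp each occurs at least $d$ times.

Condition on the heads, and keep the first $d$ tails $g_{h,1},\dots,g_{h,d}$ of each head $h$. All these tails are independent. Each is uniform among the $(k-l)$-cells that avoid the scope of its head. Define
$$B_h=\frac1d\sum_{i=1}^d\left(2^{k-l}g_{h,i}-1\right).$$
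The function $h(1+B_h)$ is assessed. So for $P\in\mathcal K$ we have $P(h)-\mu(h)=E_\mu[hB_h]-E_P[hB_h]$, and therefore
$$(P(h)-\mu(h))^2\le 2E_P[B_h^2]+2E_\mu[B_h^2].\tag{A.1}$$

For fixed $x$, $B_h(x)$ is an average of $d$ independent bounded variables of mean zero. By Hoeffding's inequality there is $\kappa$ such that $\exp(\kappa dB_h(x)^2)$ has mean at most $2$ over the choice of tails. By Jensen's inequality, so does $\exp(\kappa dE_\mu[B_h^2])$. Markov's inequality and a union bound give, whp,
$$E_\mu[B_h^2]=O(d^{-1}\log n)\quad\text{for all } h.\tag{A.2}$$

Now fix $x$ and a set $H$ of $F$ heads. By independence,
$$\Pr\Big[\kappa d\sum_{h\in H}B_h(x)^2>n+F(l+2)\log(2n)\Big]\le 2^Fe^{-n}(2n)^{-F(l+2)}.$$
Sum this over the $2^n$ assignments, the at most $(2n)^{lF}$ sets $H$, and all $F\ge1$. The total is $o(1)$. Hence whp $\sum_{h\in H}B_h(x)^2=O((n+|H|\log n)/d)$ for all $x$ and $H$.

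Given $P$, choose for each $U_i$ a head that attains $e_P(U_i)$. Sum (A.1) over these heads, and apply the last bound and (A.2). □

**Proof of Lemma 6.** It suffices to treat sets of exactly $j$ variables, because $e_P(U)\le2^je_P(J)$ when $U\subseteq J$ and $|J|=j$. If $j=k$, then $\theta>k$ and whp every $k$-cell is sampled. So let $r=k-j\ge1$.

*Case 1: $2r\ge j+2$.* For any $l<k$ with $\theta>l+1$, apply Lemma 5 with $F=1$ and $1<\gamma<\theta-l$. This bounds all errors on sets of at most $l$ variables by a negative power of $n$. Take $l=j$.

The other cases use the construction in the proof of Lemma 5 with $l=j$, and two further facts about it. Let $S_{h,i}$ be the scope of $g_{h,i}$.

First, each term in the expansion of $B_h^2$ is a bounded function of the variables in some $S_{h,i}\cup S_{h,i'}$. Its expectations under $P$ and $\mu$ differ by $O(e_P(S_{h,i}\cup S_{h,i'}))$. So (A.1) and (A.2) give
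$$(P(h)-\mu(h))^2\le C\Big(\frac{\log n}{d}+\frac1{d^2}\sum_{i,i'}e_P(S_{h,i}\cup S_{h,i'})\Big).\tag{A.3}$$

Second, whp for every $F$ and every set of $F$ heads, their $Fd$ tails have pairwise disjoint scopes after the deletion of at most
$$F(1+Fd^2/n)\log n\tag{A.4}$$
tails. To see this, expose the tails in order and delete each one that meets an earlier one. Each deletion has conditional probability at most $CFd/n$. Let $L$ be the least integer exceeding (A.4). For large $n$, the probability of at least $L$ deletions is at most
$$\binom{Fd}{L}(CFd/n)^L\le(eC/\log n)^{F\log n}.$$
This permits a union bound over the at most $(2n)^{jF}$ sets of heads, and over $F$.

*Case 2: $2r<j$.* Here $\theta>j\ge2r+1$. The argument of Case 1, with $l=2r$, bounds every error on the right of (A.3) by a negative power of $n$. Use (A.3) with any $\gamma\in(0,\theta-j)$.

*Case 3: $2r=j$.* Choose $0<\gamma<\min(\theta-j,1/2)$. Fix $P\in\mathcal K$, and let $\beta(F)$ be the average of its $F$ largest errors on $j$-sets. This function is nonincreasing.

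Let $F\le F^*=\lfloor n/d^2\rfloor$, and average (A.3) over heads attaining those $F$ errors. By (A.4), at most $2F\log n$ tails need to be deleted. So the pairs that have $i=i'$ or involve a deleted tail form a fraction $O(d^{-1}\log n)$ of all pairs. The other pairs yield at least $Fd^2/3$ distinct $j$-sets, each counted twice. Thus
$$\beta(F)^2\le C\left(d^{-1}\log n+\beta(\lceil Fd^2/3\rceil)\right).\tag{A.5}$$

Starting from $F=1$, the map $F\mapsto\min(\lceil Fd^2/3\rceil,F^*)$ reaches $F^*$ in a bounded number of steps. Also $F^*d^2/3\ge n/6$, so Lemma 5 gives $\beta(\lceil F^*d^2/3\rceil)^2=O(d^{-1}\log n)$. Applying (A.5) backwards a bounded number of times gives $\beta(1)\le n^{-\eta}$, uniformly in $P$.

*Case 4: $2r=j+1$.* Here $\theta>j+2/3$, and we take $\gamma=2/3$. Fix a head $h$. Apply (A.4) with $F=1$, and drop from $B_h^2$ the diagonal terms and those with a deleted tail. This gives
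$$B_h^2=Q+O(n^{-1/3}\log n)\quad\text{pointwise},\qquad Q=\sum_g q(g)\,g,$$
where $g$ ranges over $2r$-cells. Distinct unordered pairs of surviving tails have distinct unions of scopes. Hence $\max|q(g)|=O(d^{-2})$ and $\sum|q(g)|=O(1)$.

We approximate $Q$ using the $m'=\lceil m/2\rceil$ unused draws. Let $N=O(n^{j+1})$ be the number of $2r$-cells. For a draw $c$ whose first $2r$ literals form $g$, put
$$Y_c=(N/m')\,2^{k-2r}q(g)\,c.$$
For fixed $x$, the variables $Y_c(x)$ are independent, and their sum has mean $Q(x)$. They satisfy $|Y_c(x)|\le C\xi$, where $\xi=n^{j-1/3-\theta}$. Also $\sum_cE|Y_c(x)|\le\sum|q(g)|=O(1)$, so their total variance is $O(\xi)$.

By Bernstein's inequality, a deviation larger than $u\le1$ has probability at most $2\exp(-\kappa u^2/\xi)$. Take $u=\sqrt{n\xi/\kappa}$, which is of order $n^{(j+2/3-\theta)/2}$. A union bound over all $x$ and $h$ shows that whp each $Q$ is pointwise within $u$ of the assessed function $\sum_cY_c$. Therefore
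$$E_P[B_h^2]\le E_\mu[B_h^2]+2u+O(n^{-1/3}\log n),$$
and (A.1) and (A.2) finish the proof. □

**Proof of Lemma 7.** Let $V$ be the set of variables of $\phi$. Choose $J\subseteq V$ with $|J|=j$ and $\hat\phi(J)\ne0$. Put $r=k-j$ and $\rho=k-\theta$.

*Step 1: tilts and repairs.* Work with the joint law of $(R,x)$ in Definition 2, and put $\psi_T=\mathbf 1[T\subseteq R]\,\chi_T(x)$. For a family $I$ of sets, let $\triangle I$ be their symmetric difference. If $f(x)$ depends only on the variables in $U$, then
$$E\Big[f\prod_{T\in I}\psi_T\Big]=0\quad\text{unless }\triangle I\subseteq U.\tag{A.6}$$
Indeed, given any $R$ containing $\bigcup I$, a variable in $\triangle I\setminus U$ is a fair coin independent of the rest. We also have
$$E[\phi\,\psi_J]=\lambda^j\hat\phi(J),\qquad E[c\,\psi_T]=(\lambda/2)^ks_c.\tag{A.7}$$
Here $c$ is a $k$-cell with scope $T$, and $s_c=\pm1$ is the value of $\chi_T$ on $c$. The first identity holds because no monomial of $\phi$ properly contains $J$.

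Suppose that no nonempty subfamily of a family $\mathcal T$ has empty symmetric difference, and that $|a_T|\le1$. By (A.6), $\prod_{T\in\mathcal T}(1+a_T\psi_T)$ is a probability density. We call the resulting law of $x$ a *tilt*.

Let $P_0$ be the tilt by $1+\psi_J$. It moves the probability of $\phi$ by $\lambda^j\hat\phi(J)$. It can violate an assessment only on a sampled cell whose scope contains $J$. Call these cells *primary*. If $\theta<j$, whp there are none, and we are done. This settles the case $3j\ge2k$.

In the remaining cases $2r\ge j+1$, and $r\ge2$ because $k\ge3$. Adding assessments cannot increase the width, so we may assume $j<\theta<\tau(j)$. Then
$$1\le r-1<\rho<r,\qquad k<3r,\qquad k-1<3\rho,\tag{A.8}$$
and moreover $\rho>r-2/3$ when $2r=j+1$.

Suppose that $P$ violates assessments only on a set of sampled cells divided into $q$ classes. Suppose also that their scopes are not contained in $V$ and are not shared with any other sampled cell. For each class, form the tilt $Q_i$ over its scopes, with $a_T=-s_c(P(c)-\mu(c))$. (The classes used below meet the condition on symmetric differences.) The *repair* of $P$ is
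$$P'=\frac{P+w\sum_iQ_i}{1+wq},\qquad w=(2/\lambda)^k.$$
Expand the products that define the $Q_i$. By (A.6) and (A.7), the terms with one factor cancel the violations of $P$, and they affect neither $\phi$ nor any other sampled cell. A term with several factors can matter only if its symmetric difference is *visible*, that is, contained in $V$ or in the scope of a sampled cell.

*Step 2: sparsity.* Fix a large constant $t_0$. For $t\le t_0$, there are $O(n^v)$ sets of $t$ cells that use exactly $v$ variables outside $V$. Each is sampled with probability $O(n^{-\rho t})$. So whp:

> (S) Any $t\le t_0$ distinct sampled cells use at least $\rho t$ variables outside $V$.

From now on we assume (S), and the argument is deterministic.

Consider a family of $t$-tuples of distinct sampled cells, with $t$ bounded, that all have the same entries in certain *root* positions (possibly none). Optionally, fix one variable $y$. Given a tuple and a nonempty set $D$ of nonroot positions, call a variable of the tuple *private* if it lies outside $V\cup\{y\}$ and occurs only at positions in $D$.

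> (B) If every tuple and every such $D$ have fewer than $\rho|D|$ private variables, then the family has $O(1)$ members.

To prove (B), note that the number of private variables is at most $\rho|D|-\varepsilon$, where $\varepsilon>0$ depends only on $\rho$ and $t$. Fix an integer $L>(kt+1)/\varepsilon$. The sunflower lemma [8] says that a sufficiently large family of $t$-sets contains $t^2L$ sets whose pairwise intersections all coincide. Apply it to the tuples, regarded as sets of pairs (position, entry).

We get $t^2L$ tuples that agree outside a nonempty set $D$ of nonroot positions and differ pairwise at each position of $D$. A cell occurs in the $D$-parts of at most $t$ of them, so we can greedily select $L$ tuples with disjoint $D$-parts. These parts contain $L|D|$ distinct cells. They use at most $kt+1+L(\rho|D|-\varepsilon)<\rho L|D|$ variables outside $V$. This contradicts (S) when $t_0\ge Lt$, and (B) follows.

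*Step 3: the first repair.* Write the scope of a primary cell $A$ as $J\cup S_A$, with $|S_A|=r$. By (S), $S_A$ avoids $V$, because $r-1<\rho$. Also no other sampled cell has the same scope, because $r<2\rho$. By (B) with $t=1$, each variable $y$ lies in $O(1)$ of the sets $S_A$. So we can divide the primary cells into $O(1)$ classes, within each of which the sets $S_A$ are disjoint. Let $P_1$ be the corresponding repair of $P_0$.

A symmetric difference of three or more scopes from one class has at least $3r>k$ variables outside $V$, so it is invisible. For two scopes, the symmetric difference is $S_A\cup S_{A'}$, which avoids $V$. Hence $P_1$ retains a constant fraction of the shift in the probability of $\phi$. It can violate assessments only on sampled cells whose scope contains $S_A\cup S_{A'}$ for distinct $A,A'$ in one class.

Call these cells *secondary*. None is primary, since $j+2r>k$. For each secondary cell $E$, fix one such pair $A,A'$ as its *ends*, and write its scope as the disjoint union $S_A\cup S_{A'}\cup U_E$. We need three facts.

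- The set $U_E$ avoids $V$. Otherwise $A,A',E$ would use at most $k-1<3\rho$ variables outside $V$.
- No other sampled cell has the scope of $E$. Otherwise four cells would use $k<4\rho$ variables outside $V$.
- Each variable $y$ lies in $O(1)$ of the sets $U_E$. Apply (B) to the triples $(A,A',E)$ with $y\in U_E$. If $D$ omits $E$, nothing is private. If $D$ consists of $E$ and $a$ ends, then at most $k-1-(2-a)r<(a+1)\rho$ variables are private, by (A.8).

*Step 4: the second repair.* Call a class of secondary cells *clean* if every symmetric difference of two or more of its scopes is invisible. It suffices to divide the secondary cells into $O(1)$ clean classes. The corresponding repair of $P_1$ then lies in $\mathcal K$ and retains a constant fraction of the shift $\lambda^j\hat\phi(J)$. Since $\mu\in\mathcal K$, this proves the lemma.

Suppose first that $2r\ge j+2$. Apply (B) to the triples $(A,A',E)$ with root $A$. If $D$ omits $E$, nothing is private. Otherwise the number of private variables is at most $k-2r\le r-2$ when $|D|=1$, and at most $k-r\le2r-2$ when $|D|=2$. So each primary cell is an end of $O(1)$ secondary cells, and each variable lies in $O(1)$ secondary scopes. We can therefore form $O(1)$ classes with pairwise disjoint scopes, and these are clean.

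Suppose now that $2r=j+1$, so that $k=3r-1$ and $|U_E|=r-1$. Treat each class of primary cells separately. Regard its members as vertices, and the secondary cells with ends in it as edges. By (B) with both ends as roots, each edge has $O(1)$ parallel edges.

Draw an arrow from $E'$ to $E\ne E'$ if they are parallel or if $U_E$ meets the scope of $E'$. Out-degrees are $O(1)$, and a digraph with bounded out-degree has bounded chromatic number. So the edges can be divided into $O(1)$ groups containing no arrow.

Within a group, the symmetric difference of $t\ge2$ scopes is the disjoint union of their $t$ sets $U_E$ and of the sets $S_A$ at vertices of odd degree. It is nonempty and avoids $V$. If some vertex has odd degree, its size is at least $2(r-1)+2r>k$, so it is invisible. Otherwise the edges contain a cycle.

Call a cycle in a group *bad* if it is a triangle, or if all its sets $U_E$ lie in the scope of one sampled cell $Z$. We have shown that a subset of a group with no bad cycle is clean. Bad cycles have length at most $k/(r-1)\le5$. We claim that each edge lies on $O(1)$ bad cycles. Given the claim, we divide each group into $O(1)$ classes so that edges on a common bad cycle are separated, and the proof is complete.

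To prove the claim, list a bad cycle as $(A_1,\dots,A_t,E_1,\dots,E_t)$, where $E_i$ joins $A_i$ and $A_{i+1}$ cyclically. If $t\ge4$, append $Z$. This cell differs from the other entries, none of which contains both $U_{E_1}$ and $U_{E_2}$. Take $A_1,A_2,E_1$ as roots.

Given $D$, let $e$ be its number of edges, and let $s$ be its number of vertices that have both incident edges in $D$. Only the sets $S_A$ of these $s$ vertices can contain private variables. We have $s\le t-2$. Since $E_1\notin D$, we also have $e\ge s+1$ whenever $s\ge1$. Because $\rho>r-2/3$, (B) applies if there are at most $(r-2/3)|D|$ private variables. There are three cases.

- If $t=3$, there are at most $rs+(r-1)e$. This is at most $(r-2/3)(s+e)$, because $2s\le e$.
- If $t\ge4$ and $Z\notin D$, no variable of any $U_{E_i}$ is private. So there are at most $rs\le(r-2/3)(s+e)$.
- If $t\ge4$ and $Z\in D$, there are at most $rs+(r-1)e+k-t(r-1)$. Subtracting $(r-2/3)(s+e+1)$ leaves
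$$\frac{2s-e-1}{3}+2r-t(r-1)\le(t-4)\Big(\frac43-r\Big)+4-2r\le0,$$
where we used $2s-e-1\le t-4$ and $r\ge2$.

This proves the claim. □

**Proof of Lemma 8.** Put $r=k-j$.

*Suppose $\theta>\sigma(j)$.* If $r=0$, whp every $k$-cell is sampled. Otherwise, by discarding assessments, we may assume $\theta=k-1+\alpha$ with $2^{-r}<\alpha<2^{1-r}$. Use a Poisson number of draws with mean $m/2$, which whp is at most $m$. Ordered $k$-cells then occur independently, each with probability $p_k=\Theta(n^{\alpha-1})$.

Call an ordered $k$-cell *derived* if it occurs. Call a shorter ordered cell derived if, for some new variable, both cells obtained by appending a literal of that variable are derived. Derived cells are assessed. Distinct ordered cells of equal length have disjoint sets of extensions, so they are derived independently. The probability $p_l$ that an ordered $l$-cell is derived therefore satisfies
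$$p_l=1-(1-p_{l+1}^2)^{n-l}.$$
By induction, $p_{k-u}=\Theta(n^{2^u\alpha-1})$ for $u\le r-1$. Hence $1-p_j\le\exp(-\kappa n^{2^r\alpha-1})$, and whp every $j$-cell is derived.

*Suppose $\theta=\sigma(j)-\varepsilon$ with $\varepsilon>0$, and $\mu$ is positive.* If $\phi$ is not assessed, some signed measure annihilates all assessed functions but not $\phi$. Adding a small multiple of it to $\mu$ shows that $W(\phi)>0$. So it suffices to show that whp $\phi$ is not assessed.

Fix $J$ with $|J|=j$ and $\hat\phi(J)\neq0$. If $\phi$ is assessed, we can write
$$\phi-b_0=\sum_{c\in\Lambda}b_c\,c,$$
where $\Lambda$ is a linearly independent set of sampled cells and all $b_c\ne0$. Some $c_0\in\Lambda$ has a scope containing $J$. If $r=0$, this event has probability $o(1)$, so let $r\ge1$.

Define the distance between two $k$-cells as $k$ minus the number of variables they share. For $0\le u\le r-1$, join members of $\Lambda$ at distance at most $u$, and call the components *$u$-clusters*. A monomial of degree at least $k-u$ can occur in the cells of only one $u$-cluster, and it does not occur in $\phi$. So the part of the sum belonging to each $u$-cluster has degree at most $k-u-1$. By linear independence, that part is nonzero.

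A nonzero multilinear polynomial of degree at most $l$ is nonzero on at least a fraction $2^{-l}$ of the truth assignments [15]. Each cell covers a fraction $2^{-k}$. Thus every $u$-cluster has at least $2^{u+1}$ cells.

Take the $(r-1)$-cluster of $c_0$, and let $t\ge2^r$ be its size. A minimum spanning tree of this cluster has no edge longer than $r-1$. Its number of edges longer than $u$ is one less than the number of $u$-clusters it contains. So its total length is at most
$$\sum_{u=0}^{r-2}\left(t\,2^{-u-1}-1\right)=t(1-2^{1-r})-(r-1).$$

We count the sets of $t$ cells that admit such a tree. There are $O(n^r)$ choices of the root $c_0$ and at most $4^t$ rooted plane trees. For each other cell, choose its signs and the variables it shares with its parent, in at most $4^k$ ways. Then choose its remaining variables, whose number is the length of the edge. The total is at most $C^tn^{1+t(1-2^{1-r})}$.

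Each such set is sampled with probability at most $(Cn^{-1+2^{-r}-\varepsilon})^t$. So the probability that $\phi$ is assessed is at most
$$\sum_{t\ge2^r}n\left(C^2n^{-2^{-r}-\varepsilon}\right)^t=O(n^{-2^r\varepsilon}).\qquad\square$$

**Proof of Theorem 9.** For $P\in\mathcal K$,
$$|P(\phi)-\mu(\phi)|\le\sum_{1\le|U|\le j}|\hat\phi(U)|\,2^{|U|}e_P(U),$$
and the sum has a fixed number of nonzero terms. The upper bounds follow from Lemma 6, after decreasing $\eta$, and from the first part of Lemma 8. The lower bounds follow from Lemma 7 and the second part of Lemma 8. □

**Proof of Theorem 11.** Call a cell *transversal* if its variables lie in distinct components of $\mathcal G$. Let $g$ be a real function on the $2n$ literals that is nonzero on $s\ge1$ of them. We claim that, with probability at least $\kappa s/n$, a random $k$-cell is transversal and the sum of $g$ over its literals is nonzero. We count ordered transversal cells in three cases.

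- If some value $a\ne0$ is taken at least $n$ times, use $k$ literals of value $a$. This gives $\Omega(n^k)$ cells.
- If $0$ is taken at least $n$ times, use one literal of nonzero value and $k-1$ of value zero. This gives $\Omega(sn^{k-1})$ cells.
- Otherwise, each transversal $(k-1)$-cell has at least $n-2bk$ transversal completions with nonzero sum. This gives $\Omega(n^k)$ cells.

This proves the claim.

Consider the space of functions $g$ that sum to zero on all transversal cells drawn so far. If its dimension is $D\ge1$, it contains a function that is nonzero on at least $D$ literals. So the next draw lowers the dimension with probability at least $\kappa D/n$. The expected number of draws needed to reach dimension zero is $O(n\log n)=o(m)$, and hence whp dimension zero is reached.

As $\theta>b$, a union bound gives two more facts whp. First, every literal occurs in a sampled transversal cell. Second, every cell whose scope is a whole component extends to a sampled cell whose remaining variables lie in distinct other components.

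Let $P$ satisfy the network. The components are mutually independent under both $P$ and $\mu$. By the first fact, $P(\ell)>0$ for every literal $\ell$. The function $g(\ell)=\log(P(\ell)/\mu(\ell))$ sums to zero on all sampled transversal cells, so $g=0$. By the second fact, $P$ and $\mu$ now agree on each component. Therefore $P=\mu$. □

## References

[1] S.R. Allen, R. O'Donnell, D. Witmer, How to refute a random CSP, in: IEEE Symposium on Foundations of Computer Science, 2015.

[2] N. Alon, O. Goldreich, Y. Mansour, Almost $k$-wise independence versus $k$-wise independence, Information Processing Letters 88 (2003) 107–110.

[3] B. Barak, A. Moitra, Noisy tensor completion via the sum-of-squares hierarchy, in: Conference on Learning Theory, 2016.

[4] G. Boole, An Investigation of the Laws of Thought, Walton and Maberly, London, 1854.

[5] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

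[6] F.G. Cozman, C.P. de Campos, J.C. Ferreira da Rocha, Probabilistic logic with independence, International Journal of Approximate Reasoning 49 (2008) 3–17.

[7] F.G. Cozman, L.F. di Ianni, Probabilistic satisfiability and coherence checking through integer programming, International Journal of Approximate Reasoning 58 (2015) 57–70.

[8] P. Erdős, R. Rado, Intersection theorems for systems of sets, Journal of the London Mathematical Society 35 (1960) 85–90.

[9] V. Feldman, W. Perkins, S. Vempala, On the complexity of random satisfiability problems with planted solutions, arXiv:1311.4821.

[10] M. Finger, G. De Bona, Probabilistic satisfiability: logic-based algorithms and phase transition, in: International Joint Conference on Artificial Intelligence, 2011.

[11] T. Hailperin, Best possible inequalities for the probability of a logical function of events, American Mathematical Monthly 72 (1965) 343–359.

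[12] D. Ibeling, T. Icard, K. Mierzewski, M. Mossé, Probing the quantitative-qualitative divide in probabilistic reasoning, arXiv:2307.05659.

[13] N. Linial, N. Nisan, Approximate inclusion-exclusion, Combinatorica 10 (1990) 349–365.

[14] N.J. Nilsson, Probabilistic logic, Artificial Intelligence 28 (1986) 71–87.

[15] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Computational Complexity 4 (1994) 301–313.

[16] S. Shelah, J. Spencer, Zero-one laws for sparse random graphs, Journal of the American Mathematical Society 1 (1988) 97–115.
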